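\documentclass[10pt,a4paper]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}

\title{Linear Speedup over Row-Stochastic Wireless Networks:\\ An Exact Condition on the Fading Law}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In serverless wireless learning, a user can weight the models it hears by their channel gains and normalize the result. The mixing matrix is then only row-stochastic. One may hope that its asymmetry averages out when the two directions of every link have the same statistics. We determine exactly for which fading laws this is guaranteed. We assume independent links of finitely many types, with an exponential moment and a small negative moment, and we measure the speedup of decentralized SGD by its asymptotic variance on quadratic losses. For static gains there is a dichotomy. Suppose that, given their product, the two gains $h,h'$ of every link follow the Gibbs weight $e^{-(h+h')/\theta}$, with one $\theta\ge0$ for all link types. Then the speedup is linear in the number of users on every bounded-degree network of small enough effective resistance. For every other model, however weak the fading, there are bounded-degree expanders of arbitrarily small resistance on which one user holds a constant share of the influence, so the speedup stays bounded. Nakagami fading with equal path losses meets the condition. Independent Rician fading does not, and neither does independent Rayleigh fading with two different path losses. We also give the exact condition when the gains are redrawn at every iteration.
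\end{abstract}

\section{Introduction}\label{sect:intro}

Sensors, vehicles and edge devices increasingly train models together without a server. The main reward for collaborating is \emph{linear speedup}: $N$ users should reduce the gradient noise by a factor of order $N$. Decentralized stochastic gradient descent (DSGD) achieves this with doubly stochastic mixing weights \cite{lian}. Wireless links do not supply such weights. A receiver can normalize what it hears, but a sender does not know how strongly it was heard.

Jeong and Kountouris \cite{draco} proposed DRACO to let autonomous users learn under this restriction. Their weights are row-stochastic, and their channels combine path loss with Rayleigh fading. Their bound is conditional on the realized weights and contains a noise term that does not decrease with $N$. Yet the weights are not arbitrary. They come from a channel, and a channel is often \emph{statistically reciprocal}: the two directions of a link differ, but their joint law is symmetric. Is this symmetry enough for local normalization to give linear speedup?

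In this work, we answer the question for the basic rule in which models are averaged in proportion to their gains. The answer is a necessary and sufficient condition on the fading law. We call the laws that meet it \emph{thermal}, because the condition says that all links are in equilibrium at one temperature. The results hold for independent links of finitely many types, under the moment conditions of Assumption~\ref{as:mom}.

Firstly, with static thermal links, the imbalance between two users is controlled by the effective resistance between them, on every topology. The speedup is therefore linear on bounded-degree networks of small resistance. The ratio of the largest to the smallest influence is $e^{O(\sqrt N)}$ in probability on all networks.

Secondly, every other static model admits a \emph{diode}: a finite network, made of statistically reciprocal links, that transmits influence better in one direction on average. Diodes can be amplified. With them we build expanders on which a single user keeps a constant share of the influence, and chains on which the influence ratio is $e^{\Omega(N)}$. Thus neither a constant spectral gap nor a small resistance guarantees any growing speedup outside the thermal class.

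We also classify the models whose gains are redrawn at every iteration. Independent Rayleigh fading with two different path losses fails in both regimes. These are worst-case statements over topologies. They concern gain-proportional model averaging, and not DRACO's own rule of pushing updates.

\subsection{Related Works}

\textbf{Learning with row-stochastic weights}\quad
Uncorrected mixing weights the local losses by the Perron vector of the mixing matrix \cite{sayed}. Palmieri et al.\ \cite{palmieri} study how these weights interact with data placement. The bias can be removed by exchanging an additional $N$-dimensional vector, on static networks \cite{mai,liang25} and on time-varying ones \cite{pulm}. These methods need user identifiers. We ask how uneven the Perron vector is when the channel produces it and nobody corrects it.

\textbf{Consensus over fading channels}\quad
Gain-proportional weights arise when a receiver divides two superposed signals \cite{molinari}. Over-the-air methods commonly assume reciprocal average gains \cite{michelusi,deng}. Frasca and Hendrickx \cite{frasca} bound the error of random consensus that preserves the average in expectation. The positive half of our fast-fading theorem is an instance of their argument.

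\textbf{Random environments and ratchets}\quad
Normalized independent Gamma gains form a Dirichlet environment. Sabot proved that its law is invariant under time reversal, and combined this with electrical flows \cite{sabot11,sabot13,overview}. The positive half of our static theorem is a short extension of that method. The conditional law in our condition is a generalized inverse Gaussian law. It appears in work of Matsumoto and Yor \cite{my}, and in an identity of Perrel and Sabot for Dirichlet networks \cite{perrel}. Lukacs's theorem \cite{lukacs} is the classical characterization of Gamma laws by normalization. Walks with zero mean drift and nonzero velocity were constructed in \cite{bsz}, and transport driven by unequal temperatures is the ratchet effect of physics \cite{reimann}. Our contribution is the exact class of laws, the proof that every law outside it has a diode, and the resulting loss of speedup.

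\section{System Model}\label{sect:model}

Users $i\in\mathcal U=\{1,\dots,N\}$ wish to minimize $N^{-1}\sum_i f_i(x)$. They form a finite connected simple undirected graph of maximum degree $\Delta$. We write $R_{ij}$ for the effective resistance when every edge is a unit resistor, and $R=\max_{i,j}R_{ij}$.

\subsection{Communication system}

User $i$ hears a neighbor $j$ with gain $h_{ij}>0$. It uses the weights
\[
q_{ij}=h_{ij}/\beta_i,\qquad \beta_i=\sum_j h_{ij}.
\]
A \emph{link model} is a finite set of probability laws on $(0,\infty)^2$, called \emph{types}. For instance, there may be one type for each link length. A \emph{network} is a graph with a type assigned to each edge.

\begin{assumption}[Statistical reciprocity]\label{as:rec}
The pairs $(h_{ij},h_{ji})$ are independent across edges, and each has the law of its type. For every type, $(h,h')$ and $(h',h)$ have the same law.
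\end{assumption}

The two gains of one link may be dependent. The gains are \emph{static} if they are drawn once, and \emph{fast} if they are redrawn independently at each iteration.

\subsection{Local gradient computations and speedup}

Let $Q=(q_{ij})$ and $\widetilde Q=(I+Q)/2$. We use the benchmark $f_i(x)=\frac12(x-b_i)^2$, with stochastic gradients $g^{(i)}_t=x^{(i)}_t-b_i-\xi^{(i)}_t$. The noises are independent, centered, and of variance $\sigma^2$. With static gains, DSGD satisfies
\[
\mathbf x_{t+1}=\widetilde Q\Big(\mathbf x_t-\frac{\mathbf g_t}{t+1}\Big),
\qquad\text{hence}\qquad
\mathbf x_T=\frac1T\sum_{t=0}^{T-1}\widetilde Q^{\,T-t}(\mathbf b+\boldsymbol\xi_t).
\]
Let $\pi$ be the probability vector with $\pi Q=\pi$. Given the gains, every user's model converges in mean square to $\sum_j\pi_jb_j$, and $T$ times its variance converges to $\sigma^2\|\pi\|^2$. We therefore call $\pi_j$ the \emph{influence} of user $j$, and define the \emph{speedup} and the \emph{skewness} by
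\[
S=\frac1{\|\pi\|^2}\in[1,N],\qquad \kappa=\frac{\max_i\pi_i}{\min_i\pi_i}.
\]
A family of networks has \emph{linear speedup} if for each $\delta>0$ there is $c>0$ such that $\Prob(S\ge cN)\ge1-\delta$ throughout the family.

With fast gains, the product of the mixing matrices converges almost surely to a matrix with identical rows $\pi$, now random \cite{tahbaz}. If all $b_i$ are equal, the same computation shows that $T$ times the mean squared error converges to $\sigma^2\E\|\pi\|^2$. We set $S^{\rm fast}=1/\E\|\pi\|^2$.

\section{Thermal Links: The Proposed Condition}\label{sect:thermal}

Describe a link by its geometric mean gain $W$ and its asymmetry $a$:
\[
h=We^{a},\qquad h'=We^{-a}.
\]
Statistical reciprocity says that $a$ is symmetric given $W$. The following condition prescribes its conditional law and leaves the law of $W$ free.

\begin{definition}[Thermal link model]
A type has \emph{temperature} $\theta>0$ if, given $W$, the variable $a$ has density proportional to
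\[
e^{-(h+h')/\theta}=\exp\big(-(2W/\theta)\cosh a\big).
\]
It has temperature $0$ if $h=h'$ almost surely. A link model is \emph{thermal} if all its types have one and the same temperature.
\end{definition}

A type with a joint density has temperature $\theta>0$ exactly when that density is $e^{-(h+h')/\theta}$ times a function of $hh'$.

\begin{definition}[Additive link model]
For a type $A$, let $c_A=\E h$ and $\psi_A(t)=\E e^{-th}$. A link model is \emph{additive} if the function $\psi_A^{1/c_A}$ is the same for all types.
\end{definition}

\textbf{Notations.}\quad
We write $\partial_a=h\,\partial_h-h'\,\partial_{h'}$. For a type and a function $g(h,h')$, let
\begin{equation}\label{eq:stein}
\Lambda_\theta(g)=\E\big[(h-h')g-\theta\,\partial_ag\big].
\end{equation}
Let $K_p$ be the maximum over types of $\E(h/h')^p$. The \emph{walk} jumps from $i$ to $j$ at rate $h_{ij}$. Its stationary measure is proportional to $\mu_i=\pi_i/\beta_i$. We write $\|\cdot\|_p$ for the $L^p$ norm over the gains. Constants may depend on the link model.

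\section{Convergence Analysis}\label{sect:analysis}

\begin{assumption}[Moments]\label{as:mom}
There is $\varepsilon\in(0,1]$ such that $\E e^{\varepsilon h}<\infty$ and $\E h^{-\varepsilon}<\infty$ for every type.
\end{assumption}

This assumption gives $K_{\varepsilon/2}<\infty$. It also lets us test the thermal condition on moments.

\begin{lemma}[Moment test]\label{lem:test}
Under Assumptions \ref{as:rec} and \ref{as:mom}, a type has temperature $\theta\ge0$ if and only if
\begin{equation}\label{eq:test}
\E\big[(h-h')h^nh'^k\big]=\theta(n-k)\,\E\big[h^nh'^k\big]\qquad\text{for all integers }n,k\ge0.
\end{equation}
\end{lemma}

\begin{proof}
Equation \eqref{eq:test} says that $\Lambda_\theta$ vanishes on polynomials. For $\theta=0$ this gives $\E(h-h')^2=0$, and the converse is clear. Let $\theta>0$.

Suppose the type has temperature $\theta$. Since $\partial_a(h+h')=h-h'$, integration by parts in $a$ gives $\Lambda_\theta(g)=0$ whenever $g$ and $\partial_ag$ are continuous and polynomially bounded.

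Conversely, assume \eqref{eq:test}. The function $(s,t)\mapsto\Lambda_\theta(e^{sh+th'})$ is holomorphic where $\operatorname{Re}s,\operatorname{Re}t<\varepsilon/2$. All its derivatives at $0$ vanish, so it is zero. By Fourier inversion, $\Lambda_\theta$ vanishes on smooth functions with compact support in $(0,\infty)^2$. For such a function $g$,
\[
0=\Lambda_\theta\big(e^{(h+h')/\theta}g\big)=-\theta\,\E\big[e^{(h+h')/\theta}\,\partial_ag\big].
\]
So the law of $(W,a)$, multiplied by $e^{(h+h')/\theta}$, is invariant under shifts of $a$. It is therefore the product of a measure in $W$ and Lebesgue measure in $a$.
\end{proof}

An \emph{enlargement} of a network adds users and links and keeps all existing ones. A family of networks is an \emph{expander family} if its degrees are bounded and the spectral gaps of its unweighted Laplacians are bounded below.

\begin{theorem}[Static gains]\label{thm:static}
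Let Assumptions \ref{as:rec} and \ref{as:mom} hold.
\begin{enumerate}
\item[(i)] Suppose the link model is thermal. For every $\delta>0$ there is $c_\delta>0$ with the following property. For every network and every $p\ge3\min\{1,R\}$ with $K_p<\infty$,
\begin{equation}\label{eq:speed}
\Prob\Big(S\ge c_\delta\,\frac{N}{\Delta^2}\,e^{-6(K_p-1)R/p^2}\Big)\ge1-\delta .
\end{equation}
Moreover, $\E\log\kappa\le C\sqrt N$ on every network.
\item[(ii)] Suppose the link model is not thermal, and fix $\Delta$ and $\eta>0$. Every network with $2^d$ users, maximum degree at most $\Delta$ and resistance $R$ has an enlargement with at most $C2^d$ users, maximum degree at most $C$ and resistance at most $2R+\eta$, which contains a user $o$ such that, for every $\delta>0$,
\begin{equation}\label{eq:collapse}
\Prob(\pi_o\ge c_\delta)\ge1-\delta,\qquad\text{and hence}\qquad \Prob(S\le c_\delta^{-2})\ge1-\delta .
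\end{equation}
Here $C$ and $c_\delta>0$ may depend on $\Delta$ and $\eta$, but not on $d$ or on the network. The enlargements of an expander family form an expander family. There are also arbitrarily large bounded-degree networks with $\E\log\kappa\ge cN$.
\end{enumerate}
\end{theorem}

\begin{corollary}
Under Assumptions \ref{as:rec} and \ref{as:mom}, with static gains, a link model is thermal if and only if there is $R_0>0$ such that every bounded-degree family with $R\le R_0$ has linear speedup.
\end{corollary}

\begin{proof}
For a thermal model, take $p=\varepsilon/2$ and $R_0=\varepsilon/6$. Otherwise, let $R_0>0$ be given. The resistance of a graph is at most $2/\lambda_2$, where $\lambda_2$ is its Laplacian gap. Regular expanders of a large enough fixed degree therefore have $R\le R_0/4$. Apply part (ii) to them with $\eta=R_0/2$.
\end{proof}

\begin{theorem}[Fast gains]\label{thm:fast}
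Let Assumptions \ref{as:rec} and \ref{as:mom} hold. If the link model is additive, then $S^{\rm fast}\ge cN/\Delta^2$ on every network. If it is not, there are enlargements with the size, degree, resistance and expansion properties of Theorem~\ref{thm:static}(ii) on which $S^{\rm fast}\le C$.
\end{theorem}

\noindent\textbf{Remark.}\quad
The main step is to deduce \eqref{eq:test} from the absence of diodes. We attach a probe of variable size to a two-terminal network. If this never produces a diode, a certain ratio of Laplace transforms is the same for all the networks probed (Proposition~\ref{prop:probe}). A long and wide chain has a Brownian limit, which forces this ratio to be $1+\theta t$ (Proposition~\ref{prop:linear}). A single link placed in front of a large bundle then yields all the identities \eqref{eq:test} (Lemma~\ref{lem:diode}). Complete proofs are in Appendix~\ref{appx}.

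\section{Results for Standard Channel Models}\label{sect:examples}

Taking $(n,k)=(1,0)$ in \eqref{eq:test} shows that the only possible temperature of a type is
\[
\theta=\frac{\E(h-h')^2}{2\,\E h}.
\]

\textbf{Independent directions.}\quad
If $h$ and $h'$ are independent, \eqref{eq:test} with $k=0$ reads $\E h^{n+1}=(\E h+\theta n)\E h^n$. For $\theta>0$ these are the moments of a Gamma law of scale $\theta$, and such a law does have temperature $\theta$. So a model with independent, non-constant gains is thermal exactly when all gains are Gamma with a common scale. In channel terms, this is Nakagami fading with mean power proportional to the diversity order. Rician fading with a nonzero line-of-sight component is not thermal.

\textbf{Partially reciprocal links.}\quad
Correlated Nakagami-$m$ powers with mean $c$ and correlation $\rho\in(0,1)$ have Kibble's density \cite{kibble}, proportional to
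\[
e^{-(h+h')/\theta}\,(hh')^{(m-1)/2}\,I_{m-1}\big(2\sqrt{\rho hh'}/\theta\big),\qquad \theta=(1-\rho)c/m .
\]
A model made of such types is thermal exactly when $(1-\rho)c/m$ is the same for all of them.

\textbf{Rayleigh fading and path loss.}\quad
Independent exponential gains of equal mean are thermal, and $K_p<\infty$ for $p<1$. Thus \eqref{eq:speed} gives linear speedup on bounded-degree networks with $R\le0.3$. With two different means, the model is neither thermal nor additive. The next result shows the static effect on a simple topology.

\begin{proposition}\label{prop:kite}
A kite joins users $u$ and $v$ through two relays. All gains are static, independent and exponential. They have mean $1$ on the two links at $u$, and mean $\alpha<1$ on the two links at $v$. A chain of equally oriented kites satisfies $\E\log\kappa\ge c(\alpha)N-C(\alpha)$, with $c(\alpha)>0$.
\end{proposition}

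\begin{proof}
Let $A_i,A_i',X_i,Y_i$ be independent standard exponentials. By the series rule \eqref{eq:series} of the appendix, one kite has
\[
\frac{\mu_v}{\mu_u}=\frac{\sum_{i=1}^2A_iX_i/(\alpha X_i+Y_i)}{\sum_{i=1}^2A_i'Y_i/(\alpha X_i+Y_i)} .
\]
These ratios multiply along the chain, so it suffices to show that the logarithm has positive mean. The variable $Z_i=Y_i/X_i$ has the same law as $1/Z_i$. Put
\[
y_i=-\log(\alpha+Z_i),\qquad z_i=-\log(1+\alpha Z_i),\qquad \Phi(y)=\E_A\log(A_1e^{y_1}+A_2e^{y_2}).
\]
Then $\E y_i=\E z_i$. By convexity of $\Phi$,
\[
\E\log(\mu_v/\mu_u)=\E\Phi(y)-\E\Phi(z)\ge\sum_{i=1}^2\E\big[\partial_i\Phi(z)\,(y_i-z_i)\big].
\]
With the other $Z$ fixed, both factors are strictly decreasing in $Z_i$, and the second has mean zero. Each term is therefore positive.
\end{proof}

This chain can be deployed in the plane with link lengths $1$ and $1.2$, and with all non-adjacent users more than $1.2$ apart: place the relays at angles $\pm45^\circ$ from $u$. The path-loss exponent $4$ of \cite{draco} gives $\alpha=1.2^{-4}$. If the path losses are equalized, Theorem~\ref{thm:static}(i) brings $\E\log\kappa$ down to $O(\sqrt N)$.

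\section{Concluding Remarks and Future Directions}

Under Assumptions \ref{as:rec} and \ref{as:mom}, we have identified the fading laws for which gain-proportional mixing guarantees linear speedup on bounded-degree networks of small resistance. Statistical reciprocity alone does not suffice. The exact requirement is a common temperature for static gains, and additivity for fast gains. Several questions remain.
\begin{itemize}
\item \textbf{Typical deployments.} The networks of Theorem~\ref{thm:static}(ii) are designed to be bad, and their constants may be large. Symmetries of a deployment can cancel the drift.
\item \textbf{Residual bias.} Thermal links keep the influences comparable, not equal. Reaching the exact minimizer with heterogeneous data still requires a correction.
\item \textbf{Coherence time and interference.} Gains that vary slowly, or that are dependent across links, are outside our model.
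\end{itemize}

\section*{APPENDICES}
\appendix
\section{Proofs}\label{appx}

\subsection{Preliminaries}\label{sec:prelim}

\textbf{Crossing rates.}\quad
For distinct users $u,v$, let
\[
F(u,v)=\sum_jh_{uj}\,P_j(\text{the walk hits $v$ before $u$}).
\]
Watching the walk only on $\{u,v\}$ gives $\mu_uF(u,v)=\mu_vF(v,u)$.

A \emph{two-port} is a network with two ordered terminals $u,v$. Its forward and backward rates are $F=F(u,v)$ and $B=F(v,u)$. It is a \emph{diode} if $\E F\ne\E B$. Suppose a two-port is attached to a larger network at its terminals only. For the walk watched outside its interior, it acts as one link with gains $(F,B)$. Hence rates add in parallel. Two-ports $(F_1,B_1)$ and $(F_2,B_2)$ in series have
\begin{equation}\label{eq:series}
F=\frac{F_1F_2}{B_1+F_2},\qquad B=\frac{B_1B_2}{B_1+F_2}.
\end{equation}
By induction, $J$ two-ports in series have
\begin{equation}\label{eq:chain}
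\frac1F=\sum_{i=1}^J\frac{e^{V_{i-1}}}{F_i},\qquad B=Fe^{V_J},\qquad V_i=\sum_{l\le i}\log\frac{B_l}{F_l}.
\end{equation}

\textbf{Moments.}\quad
The gains along a self-avoiding path are independent, and row sums have all positive moments. By Cauchy--Schwarz, every such path in a fixed network satisfies
\begin{equation}\label{eq:path}
\E\Big[\prod_{(i,j)\text{ on the path}}q_{ij}^{-\varepsilon/2}\Big]<\infty .
\end{equation}
This remains true if the product is multiplied by powers of row sums. Now $F\le\beta_u$, and $F$ is at least $\beta_u$ times the product of the $q_{ij}$ along a path from $u$ to $v$. So crossing rates have all positive moments and some negative moment.

Let $Z>0$ have these moments, with $\E Z^{-s}<\infty$, and let $\bar Z_k$ be the mean of $k$ independent copies. The AM--GM inequality gives $\E\bar Z_k^{-p}\le(\E Z^{-s})^{p/s}$ for $k\ge p/s$. With the law of large numbers,
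\begin{equation}\label{eq:lln}
\bar Z_k\to\E Z\quad\text{and}\quad1/\bar Z_k\to1/\E Z\qquad\text{in every }L^p,\ p<\infty .
\end{equation}

\textbf{Test networks.}\quad
Fix an integer $m\ge2$. The \emph{cell} is the complete graph on $m+2$ users, with all links of one fixed type and with the edge between the two terminals removed. Any two of its users are within resistance $2/m$. Its rates $(F_0,B_0)$ are exchangeable. Put
\[
c=\E F_0,\qquad\theta=\frac{\E(F_0-B_0)^2}{2c}.
\]
An \emph{$r$-bundle} consists of $r$ cells in parallel. A \emph{specimen} is one of the following two-ports:
\begin{itemize}
\item a bundle;
\item $J$ copies of the $J$-bundle in series;
\item one link of any type, followed in series by a bundle.
\end{itemize}
A \emph{test} is formed by joining a specimen and a bundle at their first terminals. Their two second terminals become the terminals of the test. Every test is a simple graph with non-adjacent terminals. Each of its users is within resistance $4/m$ of a terminal.

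Finally, a pair $(F,B)$ is \emph{$\theta$-balanced} if
\begin{equation}\label{eq:bal}
\E[Bg(F)]=\E[Fg(F)-\theta Fg'(F)]
\end{equation}
for all $C^1$ functions $g$ on $[0,\infty)$ with $g,g'$ bounded. It suffices to check $g(x)=e^{-tx}$ for $t\ge0$. Indeed, polynomials in $e^{-x}$ approximate a compactly supported $g$ and its derivative uniformly, and a cutoff gives the general case. If $F$ and $B$ have all moments, \eqref{eq:bal} extends to polynomials by truncation.

\subsection{Propositions}

\begin{proposition}[One link in series]\label{prop:series}
Let $(T,T')$ be $\theta$-balanced and independent of a link $(h,h')$, and let all four variables have all positive moments. Let $(F,B)$ be the rates of the link followed by $(T,T')$, and put $\tau=T/(h'+T)$. For $g$ as in \eqref{eq:bal},
\begin{equation}\label{eq:transfer}
\E[Fg(F)-\theta Fg'(F)-Bg(F)]=\E_T\,\Lambda_\theta\big(\tau\,g(h\tau)\big).
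\end{equation}
In particular, a chain of independent links of temperature $\theta$, with all positive moments, is $\theta$-balanced.
\end{proposition}

\begin{proof}
By \eqref{eq:series}, $F=h\tau$ and $B=T'(1-\tau)$. We also have
\[
T(1-\tau)=h'\tau,\qquad T\partial_T\tau=\partial_a\tau=\tau(1-\tau).
\]
Fix $(h,h')$ and apply \eqref{eq:bal} for $(T,T')$ to the function $T\mapsto(1-\tau)g(h\tau)$. With $g$ and $g'$ evaluated at $F$, this gives
\[
\E[Bg]=\E\big[h'\tau g+\theta\tau(1-\tau)g-\theta(1-\tau)^2Fg'\big].
\]
The left side of \eqref{eq:transfer} is therefore
\[
\E\big[(h-h')\tau g-\theta\big(\tau(1-\tau)g+\tau(2-\tau)Fg'\big)\big].
\]
The inner bracket equals $\partial_a(\tau g(h\tau))$, which proves \eqref{eq:transfer}. A link of temperature $\theta$ is $\theta$-balanced, and it makes the right side of \eqref{eq:transfer} vanish. Both facts follow from integration by parts in $a$. Induction gives the last claim.
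\end{proof}

\begin{proposition}[Probing]\label{prop:probe}
If no test is a diode, then every specimen satisfies
\[
\frac{\E[Be^{-tF}]}{\E[Fe^{-tF}]}=\varrho(t):=\frac{\E[B_0e^{-tF_0}]}{\E[F_0e^{-tF_0}]}\qquad(t\ge0).
\]
\end{proposition}

\begin{proof}
Test the specimen with an $r$-bundle of rates $(T,T')$. By \eqref{eq:series}, the test has rates $BT/(F+T)$ and $FT'/(F+T)$. Write $1/(F+T)=\int_0^\infty e^{-t(F+T)}dt$ and $\psi(t)=\E e^{-tF_0}$. Equality of the two means becomes
\[
r\int_0^\infty\psi(t)^{r-1}w(t)\,dt=0,
\]
where
\[
w(t)=\E[Be^{-tF}]\,\E[F_0e^{-tF_0}]-\E[Fe^{-tF}]\,\E[B_0e^{-tF_0}].
\]
The function $w$ is continuous. It is integrable, because its two terms have integrals at most $\E B$ and $\E B_0$. The function $\psi$ decreases strictly from $1$ to $0$. Since the identity holds for every $r\ge1$, the Weierstrass theorem gives $w=0$.
\end{proof}

\begin{proposition}[The ratio is linear]\label{prop:linear}
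If no test is a diode, then $\varrho(t)=1+\theta t$. Hence every specimen is $\theta$-balanced.
\end{proposition}

\begin{proof}
If $\theta=0$, then $F_0=B_0$ and the claim is immediate. Let $\theta>0$. Consider $J$ copies of the $J$-bundle in series, with rates $(F_i,B_i)$, and let $L_i=\log(B_i/F_i)$.

The $L_i$ are independent, identically distributed and symmetric. Since $|L_i|\le|B_i-F_i|/\min\{F_i,B_i\}$, equation \eqref{eq:lln} gives $\E L_i^4=O(J^{-2})$. The central limit theorem and this bound give $J\,\E L_i^2\to2\theta/c$. By the functional central limit theorem for triangular arrays, $s\mapsto V_{\lfloor Js\rfloor}$ converges in law to a Brownian motion $V$ with variance $2\theta/c$ per unit time. A fourth-moment bound also gives $\max_i|F_i/J-c|\to0$ in probability. By \eqref{eq:chain},
\begin{equation}\label{eq:limit}
(F,B)\Longrightarrow\frac{c\,(1,e^{V(1)})}{\int_0^1e^{V(s)}ds}.
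\end{equation}

We check uniform integrability. By symmetry and \eqref{eq:lln},
\[
\E e^{-2L_i}=\E\cosh(2L_i)\le1+2\,\E[L_i^2\cosh(2L_i)]=1+O(1/J).
\]
The AM--HM inequality gives $F\le J^{-2}\sum_iF_ie^{-V_{i-1}}$, and $F_i$ is independent of $V_{i-1}$. So $F$ is bounded in $L^2$ for large $J$. The same holds for $B$, by reversing the chain. Proposition~\ref{prop:probe} now shows that $\varrho(t)$ equals the corresponding ratio for the limit \eqref{eq:limit}.

That limit depends only on $c$ and $\theta$. It is therefore also the limit when $(F_0,B_0)$ is replaced by two independent Gamma variables of shape $c/\theta$ and scale $\theta$. In that case each bundle is a pair of independent, identically distributed Gamma variables of scale $\theta$, so it has temperature $\theta$. By Proposition~\ref{prop:series}, the ratio of this comparison chain is $1+\theta t$ for every $J$. Hence $\varrho(t)=1+\theta t$.
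\end{proof}

\noindent\textbf{Remark.}\quad These three propositions are combined in Lemma~\ref{lem:diode}.

\subsection{Lemmas}

\begin{lemma}[Time reversal]\label{lem:rev}
In a thermal network, the gains $\check h_{ji}=\mu_ih_{ij}/\mu_j$ have the same joint law as the original gains.
\end{lemma}

\begin{proof}
At temperature $0$, the measure $\mu$ is constant and $\check h=h$. Suppose the temperature is positive.

We use Sabot's lemma \cite[Lemma 3]{overview}. Take a finite strongly connected digraph with positive edge parameters, whose incoming and outgoing totals agree at each vertex. If the rows of a transition matrix are independent Dirichlet vectors with these parameters, then the rows of its time reversal are independent Dirichlet vectors with the reversed parameters.

First let all gains be independent exponentials whose mean is the temperature. The rows of $Q$ are independent Dirichlet vectors with all parameters $1$, and they are independent of the row sums. Passing from $h$ to $\check h$ preserves the row sums and reverses $Q$. So the claim holds in this case.

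Next, $\check h_{ij}\check h_{ji}=h_{ij}h_{ji}$. The reversal therefore preserves the conditional law of the gains given all the products, for Lebesgue-almost every value of the products. Since $\check h$ is continuous in $h$, and the conditional densities are continuous in the products, this holds for every value. These conditional laws are the same for all models of the given temperature. Averaging over the products completes the proof.
\end{proof}

\begin{lemma}[Existence of a diode]\label{lem:diode}
If the link model is not thermal, then for every $m\ge2$ some test is a diode.
\end{lemma}

\begin{proof}
Suppose no test is a diode. Take a link of any type, followed by an $r$-bundle $(T,T')$. By Proposition~\ref{prop:linear}, both the bundle and the whole specimen are $\theta$-balanced. Apply \eqref{eq:transfer} to truncations of $g(x)=x^n$. This gives
\[
\E_T\,\Lambda_\theta\big(h^n(1+h'/T)^{-n-1}\big)=0\qquad\text{for all }r\ge1,\ n\ge0 .
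\]
Fix $n$, and suppose there is a least $k$ with $\Lambda_\theta(h^nh'^k)\ne0$. For $z\ge0$,
\[
(1+z)^{-n-1}=\sum_{l=0}^k(-1)^l\binom{n+l}{l}z^l+e(z),\qquad|e(z)|+|ze'(z)|\le Cz^{k+1}.
\]
Substituting $z=h'/T$ gives, for large $r$,
\[
0=(-1)^k\binom{n+k}{k}\Lambda_\theta(h^nh'^k)\,\E T^{-k}+O\big(\E T^{-k-1}\big).
\]
By \eqref{eq:lln}, $\E T^{-l}\sim(rc)^{-l}$ for each $l$. Letting $r\to\infty$ gives a contradiction. So every type satisfies \eqref{eq:test} with the same $\theta$. By Lemma~\ref{lem:test}, the model is thermal.
\end{proof}

\begin{lemma}[Amplification]\label{lem:amp}
Suppose some test is a diode. For every $\lambda\in(0,1/4)$ there are a two-port $\mathcal D$ and a number $\omega>0$ such that
\[
\|\omega/F\|_4\le2,\qquad\|B/\omega\|_4\le\lambda .
\]
The terminals of $\mathcal D$ are within resistance $1/m$ of each other. Each user of $\mathcal D$ is within resistance $5/m$ of both terminals.
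\end{lemma}

\begin{proof}
Orient the test so that $\rho=\E B/\E F<1$, and choose $J$ with $\rho^J\le\lambda/2$. Let $\mathcal D$ have $J$ stages in series, each made of $k$ parallel copies of the test. By \eqref{eq:chain} and \eqref{eq:lln}, there is a constant $\omega_0>0$ such that, as $k\to\infty$,
\[
k/F\to1/\omega_0\quad\text{and}\quad B/k\to\rho^J\omega_0\qquad\text{in }L^4 .
\]
Take $\omega=k\omega_0$ with $k$ large. The total resistance of the $J$ stages is $O(J/k)$. Every user is within resistance $4/m$ of an end of its stage, and effective resistance satisfies the triangle inequality. This gives the resistance bounds.
\end{proof}

\subsection{Proof of Theorem \ref{thm:static}}

\textbf{Part (i): speedup.}\quad
Let $\phi_i=\log\mu_i$ and $a_{ij}=\frac12\log(h_{ij}/h_{ji})$, and define $\check a$ from $\check h$ in the same way. For neighbors $i,j$,
\begin{equation}\label{eq:grad}
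\phi_j-\phi_i=a_{ij}+\check a_{ij}.
\end{equation}
Each of the families $a$ and $\check a$ consists of independent symmetric variables, one for each edge. The two families have the same law, by Lemma~\ref{lem:rev}.

For any users $i,j$, let $\iota$ be the unit electrical current from $i$ to $j$. It satisfies $\sum_e\iota_e^2=R_{ij}$ and $|\iota_e|\le\min\{1,R_{ij}\}\le p/3$. By \eqref{eq:grad}, $\phi_j-\phi_i=\sum_e\iota_e(a_e+\check a_e)$. For $|s|\le p$, the power series of $\cosh$ gives $\E e^{2sa_e}\le1+(s/p)^2(K_p-1)$. By Cauchy--Schwarz,
\[
\E e^{3(\phi_j-\phi_i)}\le\prod_e\E e^{6\iota_ea_e}\le e^{9(K_p-1)R/p^2}.
\]
By Jensen's inequality, the same bound holds for $\E e^{3(\phi_j-\bar\phi)}$, where $\bar\phi$ is the average of $\phi$.

Let $G$ be the geometric mean of the $\beta_i$. The AM--GM inequality gives $\sum_i\beta_i\mu_i\ge NGe^{\bar\phi}$, so
\[
N\|\pi\|^2\le\frac1{G^2}\cdot\frac1N\sum_j\beta_j^2e^{2(\phi_j-\bar\phi)}.
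\]
By H\"older's inequality, the last average has mean at most $C\Delta^2e^{6(K_p-1)R/p^2}$. Each $\beta_i$ is at least one gain, so the negative part of $\log G$ has mean at most $C$. Two applications of Markov's inequality give \eqref{eq:speed}.

\textbf{Part (i): skewness.}\quad
Fix a rooted spanning tree and traverse it depth first. Order its edges once by the time they are entered, and once by the time they are left. The sum of $a$ from the root to any user is a prefix sum in the first order minus a prefix sum in the second. By Doob's inequality, the largest absolute value of these sums has mean at most $C\sqrt N$. The same holds for $\check a$, and hence for $\max\phi-\min\phi$ by \eqref{eq:grad}. Assumption~\ref{as:mom} gives $\E\max_i|\log\beta_i|\le C\log N$. Thus $\E\log\kappa\le C\sqrt N$.

\textbf{Part (ii): construction.}\quad
Let $s=\varepsilon/2$. Choose $m\ge\max\{2,98/\eta\}$, and choose $\lambda\in(0,1/4)$ with $2(24\lambda)^{s/2}\le1/2$. Take $\mathcal D$ from Lemmas \ref{lem:diode} and \ref{lem:amp}. Build a complete binary tree with root $o$ whose leaves are the $2^d$ given users. Replace each tree edge by a copy of $\mathcal D$, with its forward direction toward the root. The bounds on the size and the degree are immediate.

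Every new user is within resistance $5/m$ of a tree vertex. The unit flow that splits evenly from a tree vertex to the leaves below it has energy at most $\sum_{j\ge1}2^{-j}/m=1/m$. By convexity, any two probability distributions on the leaves are joined by a flow of energy at most $R$ in the original network. By Thomson's principle, the enlarged network has resistance at most
\[
\big(\sqrt R+7/\sqrt m\big)^2\le2R+\eta .
\]

For expansion, let $g$ be a function on the enlarged network with mean zero on the leaves. Let $A_k$ be the sum of $g^2$ over tree vertices of depth $k$. For a child $y$ of $x$ we have $g(x)^2\le\frac32g(y)^2+3(g(x)-g(y))^2$. Averaging over the two children gives
\[
A_k\le\tfrac34A_{k+1}+C\mathcal E_k,
\]
where $\mathcal E_k$ is the Dirichlet energy of $g$ in the copies of $\mathcal D$ between these depths. The spectral gap of the original network bounds $A_d$ by a constant times its Dirichlet energy. The values inside a copy of $\mathcal D$ are controlled by one terminal value and the energy in that copy. So $\sum g^2$ is at most a constant times the total energy, which is the required gap.

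\textbf{Part (ii): influence of the root.}\quad
Watch the walk on the tree vertices. For $y\ne o$, let $F_y$ be the rate from $y$ to its parent, and $B_y$ the rate from the parent to $y$. For a non-leaf $y$, let $O_y$ be the sum of $B_z$ over its two children $z$. Fix a tree vertex $x$ of depth $k\ge1$. We write $(o,x]$ for the tree path to $x$ without the root, and $(o,x)$ if $x$ is also omitted.

To reach $x$, an excursion from $o$ must reach depth $k$. Until then it uses only tree edges. If jumps to depth $k$ are suppressed, the walk is reversible, with measure $\prod_{z\in(o,y]}B_z/F_z$ at $y$. Stopping at the first such jump can only reduce occupation times. Hence
\[
F(o,x)\le\sum_{x'\text{ of depth }k}B_{x'}\prod_{z\in(o,x')}\frac{B_z}{F_z}.
\]
The factors in each product are independent, and $\|B_z/F_z\|_2\le2\lambda$. So $\|F(o,x)\|_2\le\omega(4\lambda)^k$.

In the other direction, count only the walk that goes straight from $x$ to the root. This gives
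\[
\frac{\omega}{F(x,o)}\le\frac{\omega}{F_x}\prod_{y\in(o,x)}\Big(1+\frac{O_y}{F_y}\Big)
\le\prod_{y\in(o,x]}\Big(1+\frac{\omega}{F_y}\Big)\prod_{y\in(o,x)}\Big(1+\frac{O_y}{\omega}\Big).
\]
Each of the last two products has independent factors. Their $L^4$ norms are at most $3^k$ and $2^k$. Since $\mu_x/\mu_o=F(o,x)/F(x,o)$, H\"older's inequality gives
\begin{equation}\label{eq:decay}
\E[\mu_x/\mu_o]\le(24\lambda)^k .
\end{equation}

It remains to count the users inside the diodes. Let $t_j$ be the expected number of jumps needed to reach a tree vertex from $j$, with $t_j=0$ on the tree. Splitting the stationary walk at its visits to tree vertices gives
\[
\sum_i\beta_i\mu_i=\sum_{x\text{ in the tree}}\mu_xM_x,\qquad M_x=\beta_x+\sum_jh_{xj}t_j .
\]
In a copy of $\mathcal D$, fix a shortest path from each interior user to the terminals. Then $t_j$ is at most the size of $\mathcal D$ divided by the least probability of following one of these paths. By \eqref{eq:path}, $\E M_x^s\le C$ uniformly in $x$ and $d$. Subadditivity of $z\mapsto z^{s/2}$, Cauchy--Schwarz and \eqref{eq:decay} now give
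\[
\E\Big(\frac{\beta_o}{\pi_o}\Big)^{s/2}
=\E\Big(\sum_x\frac{\mu_x}{\mu_o}M_x\Big)^{s/2}
\le C\sum_{k\ge0}2^k(24\lambda)^{ks/2}\le2C .
\]
The law of $\beta_o>0$ does not depend on $d$. This proves \eqref{eq:collapse}.

\textbf{Part (ii): skewness.}\quad
Put $J$ copies of $\mathcal D$ in series. The logarithm of the ratio of $\mu$ at the two ends has mean
\[
J\,\E\log(F/B)\ge J\log\frac1{2\lambda},
\]
by Jensen's inequality. The two row sums contribute $O(1)$, and $N$ is proportional to $J$. Hence $\E\log\kappa\ge cN$ for large $J$. \hfill$\square$

\subsection{Proof of Theorem \ref{thm:fast}}

Let $c_{ij}=\E h_{ij}$, $C_i=\sum_jc_{ij}$ and $\bar q_{ij}=\E q_{ij}$. By independence across iterations, $\bar\pi=\E\pi$ is the stationary vector of $(\bar q_{ij})$.

\textbf{Additive models.}\quad
Write $\psi_A=\psi^{c_A}$. Then
\[
\bar q_{ij}=\int_0^\infty c_{ij}\,\psi^{C_i-1}(-\psi')\,dt=\frac{c_{ij}}{C_i}.
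\]
So $\bar\pi_i$ is proportional to $C_i$, and $\bar\pi_{\max}\le C\Delta/N$.

We now follow \cite{frasca}. For a vector $x$, let $x'=\widetilde Qx$ and $\mathcal E=\sum_{i,j}\bar\pi_i\bar q_{ij}(x_i-x_j)^2$. Since the diagonal of $\widetilde Q$ is $1/2$,
\[
\E\sum_i\bar\pi_ix_i'^2\le\sum_i\bar\pi_ix_i^2-\mathcal E/4 .
\]
The average $\bar\pi\cdot x$ is a martingale. Rows of non-adjacent users are independent, so its increment has variance at most $(\Delta+1)\bar\pi_{\max}\mathcal E/4$. Start from the indicator of user $j$ and sum over iterations. This gives $\operatorname{Var}\pi_j\le(\Delta+1)\bar\pi_{\max}\bar\pi_j$. Hence $\E\|\pi\|^2\le(\Delta+2)\bar\pi_{\max}\le C\Delta^2/N$.

\textbf{Other models.}\quad
Take types $A$ and $A'$ with $\psi_A^{1/c_A}\ne\psi_{A'}^{1/c_{A'}}$. Consider a link of type $A$ followed by an $r$-bundle of cells of type $A'$. The middle user has $\ell=rm$ links of type $A'$. Its mean weight on the link of type $A$ is
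\[
p_\ell=\int_0^\infty\psi_{A'}^{\,\ell}\,(-\psi_A')\,dt=\E\,\psi_{A'}(\zeta)^\ell,
\]
where $\zeta$ has distribution function $1-\psi_A$.

Suppose $p_\ell=c_A/(c_A+\ell c_{A'})$ for every $r$. Moments determine a law on $[0,1]$, so $\psi_{A'}(\zeta)$ would have the law of $U^{c_{A'}/c_A}$ with $U$ uniform. But $\psi_A(\zeta)$ is uniform, and both transforms are continuous and strictly decreasing. This would force $\psi_{A'}=\psi_A^{c_{A'}/c_A}$. So we can fix an $r$ for which the equality fails.

Give the walk the deterministic rates $C_i\bar q_{ij}$ inside this two-port, and the rates $c_{ij}$ out of its terminals. Inside the cells its jumps are those of a simple random walk, which crosses a cell equally well in both directions. The ratio of the two crossing rates is therefore
\[
\frac{c_A(1-p_\ell)}{\ell c_{A'}\,p_\ell}\ne1 .
\]

Use this two-port in place of the test in Lemma~\ref{lem:amp}, and build the same enlargement. Every terminal of every copy has degree at least $k$. At such a user, $C_i\bar q_{ij}/c_{ij}\to1$ as $k\to\infty$. This follows as in \eqref{eq:lln}, uniformly because there are finitely many types. For large $k$, the deterministic rates $C_i\bar q_{ij}$ thus satisfy $\omega/F_y\le2$ and $B_y/\omega\le\lambda$ on every tree edge. The argument for \eqref{eq:decay} applies to these rates, and the $M_x$ are bounded constants. Hence $\bar\pi_o\ge c$. By Jensen's inequality, $S^{\rm fast}\le1/\bar\pi_o^2\le C$. \hfill$\square$

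\end{document}
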